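\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{condS}{Condition S}
\newtheorem*{condW}{Condition W}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\LM}{\mathrm{LM}}
\newcommand{\W}{\mathrm{W}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Indirect Inference with a Non-Smooth Criterion Function:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When simulated outcomes are discrete, the indirect inference criterion is a step function of the parameter. Frazier, Oka and Zhu (2019) attach derivatives to it through a change of variables. Their main results are that the criterion and its first two derivatives converge uniformly, and that the resulting estimators are consistent and asymptotically normal. We derive all of these results, for both the Lagrange multiplier and the Wald criterion, from one elementary inequality for the oscillation of a sample mean. No Donsker theorem, symmetrisation or mountain pass theorem is needed. The original statements omit some hypotheses on which their proofs rely, notably a bound on the derivatives of the Jacobian. We make these explicit, and show by example that the bound cannot be dropped.
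\end{abstract}

\section{Introduction}

Indirect inference (Smith, 1993; Gouri\'eroux, Monfort and Renault, 1993) estimates a structural parameter by making simulated data resemble the observed data, as judged by an auxiliary model. If the outcome is discrete, the simulated data jump as the parameter moves. The sample criterion then has no useful derivative, although its limit is smooth.

Several remedies exist. Bruins, Duffy, Keane and Smith (2018) smooth the outcomes with a kernel, and Forneron (2023) smooths the Jacobian of the moments. Ackerberg (2009) and Sauer and Taber (2021) hold the simulations fixed and reweight them. Frazier, Oka and Zhu (2019; hereafter FOZ) use a change of variables (COV) centred at the current parameter value. Their Theorem 1 says that the resulting criterion, gradient and Hessian converge uniformly in that value. Their Theorems 2 and 3 give consistency and asymptotic normality.

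FOZ's argument has seven lemmas. It invokes a global implicit function theorem based on the mountain pass theorem, symmetrisation with an Orlicz-norm maximal inequality, and the bracketing Donsker theorem. We know of no later simplification. The standard alternative route to normality (Pakes and Pollard, 1989; Chen, Linton and Van Keilegom, 2003) also goes through a Donsker theorem, and hence through chaining. Moreover, it gives an $o_p$ remainder for each simulated sample, and such remainders cannot simply be averaged over a growing number of samples, as the Wald estimator requires.

This paper proves all three theorems from two short lemmas. Both follow from one bound: on a small set, a sample mean is controlled by its value at one point and by the mean oscillation of its terms. The first lemma applies this bound to a fixed finite cover and handles every derivative at once. The second applies it to the dyadic dilations of a single finite cover and uses only variances. Its remainder is small \emph{in expectation}, so averaging over simulations costs nothing. Beyond calculus and basic probability, the only outside result used is Hoeffding's inequality.

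The ingredients are classical. The first lemma is the covering argument of Jennrich (1969), which FOZ also use, in the almost surely continuous form of Tauchen (1985) and Newey and McFadden (1994, Lemma 2.4). We add a truncation to make it uniform over simulations. The second adapts the subdivision argument of Huber (1967, Lemma 3), with an additive remainder in the style of Kim and Pollard (1990, Lemma 4.1). The last step of the normality proof is due to Pakes and Pollard (1989, Theorem 3.3). Our contribution is the bound on the remainder in expectation and the reduction of the whole theory to these two lemmas.

Read literally, FOZ's theorems are false, because their proofs use properties that their numbered assumptions do not imply. Theorem 1 needs a bound on the derivatives of the COV Jacobian, Theorem 2 needs the true parameter to be identified, and Theorem 3 needs it to be interior. We state these hypotheses, show that none can be dropped, and prove every conclusion of the three theorems under them.

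Section 2 sets out the model. Section 3 states the uniform convergence theorem, and Section 4 the limit theory of the estimators. Section 5 gives the counterexample for the Jacobian bound, and Section 6 concludes. The appendix contains the proofs. Theorems and assumptions carry the same numbers as in FOZ.

\section{Model and Standard Indirect Inference}

We write $\|\cdot\|$ for the Euclidean norm of a vector or array, and $\|v\|_\Omega^2=v'\Omega v$. Smoothness on a compact set, together with the accompanying bounds, refers to a fixed open neighbourhood of that set. Probability spaces are complete, so the suprema below are measurable. Limits are taken as $n\to\infty$, and the number of simulations $R$ may depend on $n$.

\subsection{Model}

Unit $i=1,\dots,n$ has exogenous variables $x_i$, an outcome $y_i\in\{\alpha_0,\dots,\alpha_J\}$ and auxiliary covariates $z_i$. The structural parameter is $\theta\in\Theta\subset\mathbb{R}^{d_\theta}$, with true value $\theta^0$. The model is described by random critical point functions
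\[
0=c_i^0(\theta)<c_i^1(\theta)<\dots<c_i^{J+1}(\theta)=1 .
\]
We call $(c_i^j(\theta),c_i^{j+1}(\theta)]$ cell $j$, and denote its length by $p_i^j(\theta)$. In simulation $r=1,\dots,R$, a uniform draw $u_i^r$ falls in some cell $j_i^r(\theta)$, and the simulated outcome is $y_i^r(\theta)=\alpha_{j_i^r(\theta)}$. Let $X_i$ collect $x_i,y_i,z_i$ and the functions $c_i^j$.

\subsection{Standard Indirect Inference}

The auxiliary model is a moment function $m(y,z,\beta)\in\mathbb{R}^{d_\beta}$, with $\beta\in\B\subset\mathbb{R}^{d_\beta}$. Its simulated mean is
\begin{equation}\label{eq:M}
M(\theta,\beta):=\E\, m(y_i^r(\theta),z_i,\beta)=\E\sum_{j=0}^J m(\alpha_j,z_i,\beta)\,p_i^j(\theta).
\end{equation}
The auxiliary estimates $\hat\beta$ and $\hat\beta^r(\theta)$ are roots in $\B$ of $\sum_i m(y_i,z_i,\cdot)$ and $\sum_i m(y_i^r(\theta),z_i,\cdot)$. The binding function $\beta(\theta)$ is the unique root of $M(\theta,\cdot)$ in $\B$. As in FOZ, the definition of each criterion presupposes the roots that appear in it; see Remark \ref{rem:roots}. The population Lagrange multiplier (LM) and Wald criteria are $Q^l(\theta)=\|G^l(\theta)\|_\Omega^2$ for $l\in\{\LM,\W\}$, where
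\[
G^{\LM}(\theta)=M(\theta,\beta^0),\qquad G^{\W}(\theta)=\beta(\theta)-\beta^0,
\]
and $\beta^0$ and $\Omega$ are specified in Assumption 4.

\section{The Generalized Indirect Inference Approach}

\subsection{Assumptions}

We list the parts of FOZ's Assumptions 1--4 that we use. All envelopes are functions of $X_i$.

\begin{assumption}
The $X_i$ are iid. The $u_i^r$ are iid uniform on $(0,1)$ and independent of the $X_i$. The sets $\Theta$ and $\B$ are compact.
\end{assumption}

\begin{assumption}
The function $m$ is continuous in $\beta$, and $\sup_{y,\beta}\|m(y,z_i,\beta)\|\le\bar m_i$ with $\E\bar m_i^2<\infty$.
\end{assumption}

\begin{assumption}
Each $c_i^j$ is $C^2$. Its first two derivatives are bounded by $\bar c_i$, with $\E\bar c_i^2<\infty$.
\end{assumption}

\begin{assumption}
(a) $M(\theta^0,\cdot)=\E\,m(y_i,z_i,\cdot)$. (b) This function has exactly one zero $\beta^0$, which is interior to $\B$. (c) The weighting matrices satisfy $\Omega_n\pto\Omega$, and all are positive definite.
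\end{assumption}

For the Wald criterion, FOZ's Theorem 1(b) adds the following. They write the envelope in (ii) at $y_i$ and apply it at every $\alpha_j$, so we state it for all $y$.

\begin{condW}
(i) $m$ is $C^2$ in $\beta$. (ii) The square-integrable envelope $\bar m_i$ also bounds $\partial_\beta m(y,z_i,\beta)$ and $\partial_\beta^2m(y,z_i,\beta)$ for all $y,\beta$. (iii) $\partial_\beta M$ is non-singular on $\Theta\times\B$. (iv) $\log R=o(n)$.
\end{condW}

The last condition is the Jacobian bound mentioned in the introduction; see Remark \ref{rem:S}.

\begin{condS}
For $a=1,2$, we have $\|\partial_\theta^a p_i^j(\theta)\|\le\bar s_i\,p_i^j(\theta)$ for all $j$ and $\theta$, where $\E[\bar m_i\bar s_i]<\infty$.
\end{condS}

\subsection{Approximate Derivatives}

Fix a centre $\theta^*$. The COV maps each cell at $\theta^*$ affinely onto the cell with the same index at $\theta$. A draw in cell $j$ therefore keeps its outcome $\alpha_j$ and acquires the Jacobian $w_i^r(\theta,\theta^*)=p_i^j(\theta)/p_i^j(\theta^*)$. This weight is a likelihood ratio, as in Glynn (1987). The weighted moments of simulation $r$ are
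\begin{equation}\label{eq:Mn}
M_n^r(\theta,\theta^*,\beta):=\frac1n\sum_{i=1}^n m(\alpha_j,z_i,\beta)\,\frac{p_i^j(\theta)}{p_i^j(\theta^*)}\bigg|_{j=j_i^r(\theta^*)},
\end{equation}
and $M_n:=R^{-1}\sum_rM_n^r$. At $\theta=\theta^*$ the weights equal one, and these are the ordinary simulated moments.

Let $\hat\beta^r(\theta,\theta^*)$ be the root of \eqref{eq:Mn} in $\beta$. If it is unique, it is continuous in $\theta$ by compactness. If there are several roots, any one may be chosen as $\hat\beta^r(\theta^*)$ and followed continuously in $\theta$. The generalized criteria are $Q_n^l(\theta,\theta^*)=\|G_n^l(\theta,\theta^*)\|_{\Omega_n}^2$, where
\[
G_n^{\LM}(\theta,\theta^*)=M_n(\theta,\theta^*,\hat\beta),\qquad
G_n^{\W}(\theta,\theta^*)=\frac1R\sum_{r=1}^R\hat\beta^r(\theta,\theta^*)-\hat\beta .
\]

\begin{proposition}\label{prop}
Let Assumptions 1--3 hold and let $a\in\{0,1,2\}$. If $a\ge1$, let Condition S hold at order $a$.
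\begin{itemize}
\item[(a)] For any $R$, the derivative $\partial_\theta^aM_n(\theta,\theta^*,\beta)|_{\theta=\theta^*}$ has mean $\partial_\theta^aM(\theta^*,\beta)$, and converges to it in probability uniformly in $(\theta^*,\beta)$.
\item[(b)] Under Condition W, for $a+b\le2$,
\[
\partial_\theta^a\partial_\beta^bM_n^r(\theta,\theta^*,\beta)\big|_{\theta=\theta^*}\pto\partial_\theta^a\partial_\beta^bM(\theta^*,\beta)
\quad\text{uniformly in $(\theta^*,\beta)$ and $r\le R$.}
\]
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:Q}
Let Assumptions 1--4 and Condition S hold. Then, for $\ell\in\{0,1,2\}$,
\[
\sup_{\theta^*\in\Theta}\Big\|\partial_\theta^\ell Q_n^l(\theta,\theta^*)\big|_{\theta=\theta^*}-\partial_\theta^\ell Q^l(\theta^*)\Big\|\pto0
\]
in both of the following cases: (a) $l=\LM$, with any $R$; (b) $l=\W$, under Condition W. For $\ell=0$, Condition S is not needed.
\end{theorem}

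\begin{remark}\label{rem:S}
In their Section 3.2, FOZ assert that $\partial_\theta w_i^r(\theta,\theta^*)$ has a square-integrable envelope over $\Theta^2$, and their proof of Proposition 1 uses this envelope. Restricted to $\theta=\theta^*$, their assertion implies Condition S at order one. Order two is the corresponding bound for the second derivative, whose proof they omit. Section 5 shows that neither bound follows from their assumptions.
\end{remark}

\begin{remark}\label{rem:roots}
FOZ's Lemma A.3 deduces the existence of $\beta(\theta)$ from W(iii). On a compact $\B$ this deduction fails: take $m=y-\beta$ and a short interval $\B$ around $\beta^0$. Thus $Q^\W$ must be assumed to be well defined. A sufficient condition, under Assumptions 1--4 and Condition W, is that $\Theta$ is connected and $M$ has no zero on $\Theta\times\partial\B$.

To see this, consider a family of maps on $\B$ that varies continuously in $C^1$, with non-singular Jacobians and no boundary zeros. The number of zeros is finite and locally constant, by the local implicit function theorem and compactness. For $M(\theta,\cdot)$ this number is one at $\theta^0$, and hence at every $\theta$. By Proposition \ref{prop}(b), the same count applies along every segment from $M(\theta,\cdot)$ to $M_n^r(\theta,\theta,\cdot)$, with probability tending to one. So the simulated roots also exist and are unique.
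\end{remark}

\section{Asymptotic Properties}

The estimator $\hat\theta^l$ minimises $Q_n^l(\theta,\theta)$ over $\Theta$. We call $\theta^0$ \emph{identified} if $M(\theta,\beta^0)=0$ only at $\theta=\theta^0$.

\begin{theorem}\label{thm:cons}
Let Assumptions 1--4 hold and let $\theta^0$ be identified. Then $\hat\theta^{\LM}\pto\theta^0$. Under Condition W, also $\hat\theta^{\W}\pto\theta^0$.
\end{theorem}

For normality, let $R$ be constant or tend to infinity, and put $\lambda:=\lim(1+1/R)$. This covers both cases of FOZ, who take $R=\lfloor cn^\delta\rfloor$ with $\delta=0$ or $\delta>0$. Define
\[
\xi_i^r:=m(y_i^r(\theta^0),z_i,\beta^0)-m(y_i,z_i,\beta^0),\qquad \bar\xi:=\frac1{nR}\sum_{i,r}\xi_i^r .
\]

\begin{assumption}
(a) On a ball around $\beta^0$, $m$ is $C^1$ in $\beta$, and the supremum of $\|\partial_\beta m(y,z_i,\beta)\|$ over that ball is integrable for $y=y_i$ and for its simulated copy $y=y_i^r(\theta^0)$.
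(b) $\Lambda:=\partial_\beta M(\theta^0,\beta^0)$ is invertible.
(c) $\sqrt n\,\bar\xi\dto N(0,\lambda\Xi)$ for some matrix $\Xi$.
(d) $\Delta:=\partial_\theta M(\theta^0,\beta^0)$ has rank $d_\theta$.
\end{assumption}

\begin{theorem}\label{thm:norm}
Let Assumptions 1--5 hold, and let $\theta^0$ be identified and interior to $\Theta$. For $l=\W$, assume Condition W. Then $\sqrt n(\hat\theta^l-\theta^0)\dto N(0,\lambda\Sigma^l)$, where, with $\Gamma:=-\Lambda^{-1}\Delta$,
\begin{align*}
\Sigma^{\LM}&=(\Delta'\Omega\Delta)^{-1}\Delta'\Omega\,\Xi\,\Omega\Delta(\Delta'\Omega\Delta)^{-1},\\
\Sigma^{\W}&=(\Gamma'\Omega\Gamma)^{-1}\Gamma'\Omega\,\Lambda^{-1}\Xi(\Lambda^{-1})'\,\Omega\Gamma(\Gamma'\Omega\Gamma)^{-1}.
\end{align*}
If $\Xi$ is invertible, the smallest value of either matrix is $(\Delta'\Xi^{-1}\Delta)^{-1}$. It is attained at $\Omega=\Xi^{-1}$ for LM and at $\Omega=\Lambda'\Xi^{-1}\Lambda$ for Wald.

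Under Condition S, the same limit holds for any consistent $\hat\theta$ that satisfies the approximate first-order condition $\partial_\theta Q_n^l(\theta,\hat\theta)|_{\theta=\hat\theta}=o_p(n^{-1/2})$.
\end{theorem}

\begin{remark}
FOZ use identification in the first step of their consistency proof, and interiority when they impose a first-order condition. Neither can be dropped. If $\Theta$ is symmetric, the $c_i^j$ are even and $\theta^0\ne0$, the criterion cannot distinguish $\theta^0$ from $-\theta^0$. If $\theta^0$ is an endpoint of an interval $\Theta$, the estimation error has only one sign.
\end{remark}

\begin{remark}
We leave $\Xi$ free in Assumption 5(c). FOZ set $\Xi=\E[\xi_i^r\xi_i^{r\prime}]$, which is too large by a factor of two, as the case $R=1$ shows. When $z_i$ and the $c_i^j$ are functions of $x_i$, and $y_i$ comes from the model at $\theta^0$, Assumption 5(c) holds automatically with $\Xi=\frac12\E[\xi_i^r\xi_i^{r\prime}]$. Indeed, $\xi_i^r=\varepsilon_i^r-\varepsilon_i^0$, where the $\varepsilon_i^r$ are centred and iid given $x_i$, with unconditional variance $\Xi$. For constant $R$, apply the central limit theorem to $R^{-1}\sum_r\xi_i^r$. For $R\to\infty$, apply it to $\varepsilon_i^0$, since the simulated part of $\sqrt n\,\bar\xi$ has variance $\Xi/R$. We have also corrected the position of a transpose in $\Sigma^\W$.
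\end{remark}

\section{Illustrative Example: An Ordered Choice Model}

Condition S is mild in familiar models. In a binary logit model, $\|\partial_\theta^ap_i^j\|\le\|x_i\|^ap_i^j$, so four moments of $x_i$ suffice. The following example, which is not used in the proofs of the theorems, shows what can happen without it.

\begin{proposition}
For each $\ell\in\{1,2\}$, there is a model satisfying FOZ's Assumptions 1--4 in which the conclusion of Theorem \ref{thm:Q}(a) fails at order $\ell$. In the model for $\ell=2$, both $w_i^r$ and $\partial_\theta w_i^r$ are bounded.
\end{proposition}

\begin{proof}
Let $\Theta=[\frac14,\frac12]$, $\theta^0=\frac13$, $\B=[0,2]$, $R=1$, $\Omega_n=1$ and $m=y-\beta$. Let $\Pr(x_i>t)=t^{-1/2}$ for $t\ge1$. Take $J=2$, $\alpha_j=j$ and
\[
c_i^1(\theta)=\theta,\qquad c_i^2(\theta)=\theta+p_i(\theta),\qquad p_i(\theta)=\frac{2+x_i^{1-\ell}\sin(x_i\theta)}{12x_i^2}.
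\]
In FOZ's notation, this model has the smooth state $s=(\Phi(\epsilon)-\theta)/p(\theta)$, with $\epsilon$ standard normal, and the outcome $y=\one[s>0]+\one[s>1]$.

We have $0<p_i\le\frac14$ and $|p_i'|,|p_i''|\le\frac1{12}$, and the outer cells have length at least $\frac14$. Also $M(\theta,\beta)=2-2\theta-\E p_i(\theta)-\beta$, so $\beta^0\in[\frac{13}{12},\frac43]$. Assumptions 1--4 follow. For $\ell=2$, we have $p_i(\theta)/p_i(\theta^*)\le3$ and $|p_i'(\theta)|/p_i(\theta^*)\le1$, which gives the last assertion.

Let $H_n(\theta^*):=\partial_\theta^\ell M_n(\theta,\theta^*,\hat\beta)|_{\theta=\theta^*}$. The $\ell$-th derivative of $Q_n^\LM$ is $2M_nH_n$, plus $2(\partial_\theta M_n)^2$ if $\ell=2$. Derivatives of $M_n$ of order below $\ell$ converge uniformly by Proposition \ref{prop}. The function $M(\cdot,\beta^0)$ is strictly decreasing, so it is bounded away from zero on $\mathcal I=(\frac25,\frac12)$. If the conclusion of the theorem held, $H_n$ would therefore converge uniformly on $\mathcal I$ to a continuous function. Its largest jump on $\mathcal I$ would then be $o_p(1)$.

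At $\theta^*=u_i^1\in\mathcal I$, unit $i$ passes from cell 1 to cell 0, and almost surely no other unit changes cell. The jump of $H_n$ there has size at least
\[
n^{-1}\Big(\tfrac13|1-\hat\beta|\,x_i\,|\sin^{(\ell)}(x_iu_i^1)|-8\Big),
\]
where $\sin^{(\ell)}$ is the $\ell$-th derivative of the sine. The events $\{x_i>n,\ u_i^1\in\mathcal I,\ |\sin^{(\ell)}(x_iu_i^1)|\ge\frac12\}$, $i\le n$, are independent, and each has probability asymptotic to $n^{-1/2}/15$. So one of them occurs with probability tending to one. It produces a jump of at least $\frac1{72}-o_p(1)$, a contradiction.
\end{proof}

\section{Discussion}

The proof separates two questions. Uniform convergence of the derivatives is a law of large numbers for likelihood ratio scores, and is the only place where the COV matters. Normality of the minimiser involves only the unweighted moments, and rests on the fact that a draw changes cell with probability at most proportional to the change in the parameter. Like FOZ's formal results, ours concern independent units and constant outcome values $\alpha_j$. We do not treat the dynamic extensions sketched in their supplement.

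\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Ackerberg, D. A. (2009). A new use of importance sampling to reduce computational burden in simulation estimation. \emph{Quantitative Marketing and Economics} 7, 343--376.
\item Bruins, M., J. A. Duffy, M. P. Keane and A. A. Smith (2018). Generalized indirect inference for discrete choice models. \emph{Journal of Econometrics} 205, 177--203.
\item Chen, X., O. Linton and I. Van Keilegom (2003). Estimation of semiparametric models when the criterion function is not smooth. \emph{Econometrica} 71, 1591--1608.
\item Forneron, J.-J. (2023). Noisy, non-smooth, non-convex estimation of moment condition models. arXiv:2301.07196.
\item Frazier, D. T., T. Oka and D. Zhu (2019). Indirect inference with a non-smooth criterion function. \emph{Journal of Econometrics} 212, 623--645. Numbering refers to arXiv:1708.02365.
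\item Glynn, P. W. (1987). Likelihood ratio gradient estimation: an overview. \emph{Proceedings of the Winter Simulation Conference}, 366--375.
\item Gouri\'eroux, C., A. Monfort and E. Renault (1993). Indirect inference. \emph{Journal of Applied Econometrics} 8, S85--S118.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.
\item Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. \emph{Annals of Mathematical Statistics} 40, 633--643.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.
\item Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics} 4, 2111--2245.
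\item Pakes, A. and D. Pollard (1989). Simulation and the asymptotics of optimization estimators. \emph{Econometrica} 57, 1027--1057.
\item Sauer, R. M. and C. Taber (2021). Understanding women's wage growth using indirect inference with importance sampling. \emph{Journal of Applied Econometrics} 36, 453--473.
\item Smith, A. A. (1993). Estimating nonlinear time-series models using simulated vector autoregressions. \emph{Journal of Applied Econometrics} 8, S63--S84.
\item Tauchen, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. \emph{Journal of Econometrics} 30, 415--443.
\end{list}}

\appendix
\section*{Appendix A. Proofs of Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}

For a function $g$ of $(X,u)$, put $\nu_n^rg:=n^{-1}\sum_ig(X_i,u_i^r)-\E g$. Its distribution does not depend on $r$. For $f(\tau)=f(X,u,\tau)$ and a set $B$ of parameter values, let $\osc_Bf:=\sup_{\tau,\tau'\in B}\|f(\tau)-f(\tau')\|$. For any point $\tau_B\in B$, the triangle inequality gives
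\begin{equation}\label{eq:osc}
\sup_{\tau\in B}\|\nu_n^rf(\tau)\|\le\|\nu_n^rf(\tau_B)\|+|\nu_n^r\osc_Bf|+2\,\E\osc_Bf .
\end{equation}
We drop the indices $i$ and $r$ where no confusion can arise. Constants $C$ depend only on the model.

\begin{lemma}\label{lem:lln}
Let $\tau$ range over a compact set. Suppose that $f$ is almost surely continuous at each fixed $\tau$, and that $\|f\|\le F(X)$ with $\E F<\infty$. Put $U_n^r:=\sup_\tau\|\nu_n^rf(\tau)\|$. Then $R^{-1}\sum_rU_n^r\pto0$ for any $R$, and $\max_{r\le R}U_n^r\pto0$ if $\log R=o(n)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. By dominated convergence, each point has a neighbourhood $B$ with $\E\osc_Bf<\eta$. Take a finite subcover. By \eqref{eq:osc}, it suffices to prove both claims with $|\nu_n^rg|$ in place of $U_n^r$, for a single scalar function $g$ with $|g|\le2F$.

The first claim holds because $\E|\nu_n^rg|\to0$, by the law of large numbers in $L^1$. For the second, let $g_K:=g\one[F\le K]$. Since $F(X_i)$ is common to all simulations,
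\[
\E\max_r|\nu_n^r(g-g_K)|\le4\,\E\big[F\one[F>K]\big],
\]
which is small for large $K$. Hoeffding's (1963) inequality says that an average of $n$ independent variables in $[-L,L]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2L^2)}$. Hence $\Pr(\max_r|\nu_n^rg_K|>t)\le2Re^{-nt^2/(8K^2)}\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Take $b=0$ in part (a). The derivatives of the integrand in \eqref{eq:M} are dominated by $C\bar m(1+\bar c)$. So, even without Condition S, $\partial_\theta^a\partial_\beta^bM$ exists, is jointly continuous, and can be computed under the expectation.

By \eqref{eq:Mn}, the corresponding derivative of $M_n^r$ at $\theta=\theta^*$ is the sample mean of
\[
f(\theta^*,\beta)=\partial_\beta^bm(\alpha_j,z,\beta)\otimes\frac{\partial_\theta^ap^j(\theta^*)}{p^j(\theta^*)}\bigg|_{j=j(\theta^*)} .
\]
Given $X$, cell $j$ has probability $p^j(\theta^*)$, which cancels the denominator. Thus $\E f=\partial_\theta^a\partial_\beta^bM$. At a fixed $\theta^*$, the draw $u$ almost surely avoids the critical points, so $j(\cdot)$ is locally constant and $f$ is continuous there. Finally, $\|f\|\le\bar m$ if $a=0$, and $\|f\|\le\bar m\bar s$ otherwise. Lemma \ref{lem:lln} gives both parts.
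\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Q}}]
Lemma \ref{lem:lln}, applied to $m(y_i,z_i,\beta)$, gives $M(\theta^0,\hat\beta)\pto0$. So $\hat\beta\pto\beta^0$, by compactness and Assumption 4(b). By the product rule and Assumption 4(c), it suffices to prove that, for $\ell\le2$,
\begin{equation}\label{eq:G}
\partial_\theta^\ell G_n^l(\theta,\theta^*)\big|_{\theta=\theta^*}\pto\partial_\theta^\ell G^l(\theta^*)\quad\text{uniformly in }\theta^*,
\end{equation}
with continuous limits. For LM, this follows from Proposition \ref{prop}(a) and the uniform continuity of $\partial_\theta^\ell M$.

For Wald, the graph of $\beta(\cdot)$ is the compact zero set of $M$. So $\beta(\cdot)$ is continuous, and $\|M\|$ is bounded away from zero on each compact set $\{\|\beta-\beta(\theta)\|\ge\eta\}$ with $\eta>0$. Proposition \ref{prop}(b) gives $M(\theta,\hat\beta^r(\theta))\pto0$ uniformly in $(\theta,r)$. Hence
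\begin{equation}\label{eq:roots}
\max_{r\le R}\sup_\theta\|\hat\beta^r(\theta)-\beta(\theta)\|\pto0,
\end{equation}
which settles $\ell=0$. By \eqref{eq:roots} and Proposition \ref{prop}(b), the first two derivatives of $M_n^r(\cdot,\theta^*,\cdot)$ at $(\theta^*,\hat\beta^r(\theta^*))$ converge in probability to those of $M$ at $(\theta^*,\beta(\theta^*))$, uniformly in $(\theta^*,r)$.

Now let $\Psi(\theta,\beta)$ be any $C^2$ map, with a zero at which $\partial_\beta\Psi$ is invertible. The local implicit function theorem gives a unique continuous branch $\phi(\theta)$ of zeros through that point. It is $C^2$, and
\[
\partial_{\theta_h}\phi=-(\partial_\beta\Psi)^{-1}\partial_{\theta_h}\Psi,\qquad
\partial_{\theta_h}\partial_{\theta_k}\phi=-(\partial_\beta\Psi)^{-1}\,\partial^2\Psi[v_h,v_k],\qquad
v_h:=\partial_{\theta_h}\big(\theta,\phi(\theta)\big).
\]
So $(\partial\phi,\partial^2\phi)$ is a fixed continuous function of $(\partial\Psi,\partial^2\Psi)$ on the open set where $\partial_\beta\Psi$ is invertible. By W(iii), the values for $\Psi=M$ lie in a compact subset of this set. The function is uniformly continuous on a neighbourhood of that subset. With probability tending to one, this neighbourhood contains all the values for $\Psi=M_n^r(\cdot,\theta^*,\cdot)$. Therefore the first two derivatives of $\hat\beta^r(\cdot,\theta^*)$ at $\theta^*$ converge to those of $\beta(\cdot)$, uniformly in $(\theta^*,r)$. Averaging over $r$ gives \eqref{eq:G}.
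\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cons}}]
Either $Q^l$ is continuous and vanishes exactly where $M(\theta,\beta^0)=0$, that is, at $\theta^0$. By minimality and Theorem \ref{thm:Q} with $\ell=0$,
\[
Q^l(\hat\theta^l)\le2\sup_\theta|Q_n^l(\theta,\theta)-Q^l(\theta)|\pto0 .
\]
Compactness of $\Theta$ completes the proof.
\end{proof}

From now on, write $\tau=(\theta,\beta)$ and $\tau^0=(\theta^0,\beta^0)$, and let $\N_\delta$ be the closed ball of radius $\delta$ around $\tau^0$. Put $Z^r:=M_n^r(\theta^0,\theta^0,\beta^0)$ for $r\ge1$, and $Z^0:=n^{-1}\sum_im(y_i,z_i,\beta^0)$. These are centred sample means, so $\E\|Z^r\|\le Cn^{-1/2}$. Also $\bar\xi=\bar Z-Z^0$, where $\bar Z:=R^{-1}\sum_{r\ge1}Z^r$.

\begin{lemma}\label{lem:lin}
Let Assumptions 1--4 and 5(a) hold, with $\theta^0$ interior. For every $\eta>0$ there are $\rho>0$ and variables $T_n^r\ge0$, identically distributed in $r$, with $\E T_n^r=o(n^{-1/2})$, such that for large $n$ and all $\tau\in\N_\rho$,
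\begin{equation}\label{eq:lin}
\big\|M_n^r(\theta,\theta,\beta)-Z^r-\Delta(\theta-\theta^0)-\Lambda(\beta-\beta^0)\big\|\le\eta\big(\|\tau-\tau^0\|+n^{-1/2}\big)+T_n^r .
\end{equation}
The same holds for the observed moments $n^{-1}\sum_im(y_i,z_i,\beta)$, with $\theta=\theta^0$ and with $Z^0$ in place of $Z^r$.
\end{lemma}

\begin{proof}
Let $f(\tau):=m(y^r(\theta),z,\beta)$. It is bounded by $\bar m$ and almost surely continuous at $\tau^0$. So $\omega(\delta):=\E(\osc_{\N_\delta}f)^2$ is bounded and tends to zero with $\delta$. It suffices to prove \eqref{eq:lin} with $C\eta$ in place of $\eta$.

\emph{One small set.} Let $\delta$ be small and let $B\subset\N_\delta$. Let $E_B$ be the event that the cell $j(\theta)$ is not constant on $B$. On this event, $u$ lies within $\bar c\diam B$ of one of the $J$ inner critical points at $\tau_B$. Hence $\Pr(E_B\mid X)\le2J\bar c\diam B$.

Let $\kappa_\delta$ be the largest oscillation of any $m(\alpha_j,z,\cdot)$ on $\{\|\beta-\beta^0\|\le\delta\}$, and let $\dot m$ be the integrable supremum in Assumption 5(a) for $y=y^r(\theta^0)$. Either the cell changes on $B$, or it is constant on $B$ but not on $\N_\delta$, or it equals $j(\theta^0)$ throughout $\N_\delta$. These three cases give
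\[
\osc_Bf\le2\bar m\one[E_B]+\kappa_\delta\one[E_{\N_\delta}]+\dot m\diam B .
\]
Thus $\E\osc_Bf\le C\diam B+4J\delta\,\E[\kappa_\delta\bar c]$. The last expectation tends to zero with $\delta$, by dominated convergence.

\emph{One scale.} The map $M$ is differentiable at $\tau^0$, because $\partial_\theta M$ is jointly continuous and $M(\theta^0,\cdot)$ is differentiable by Assumption 5(a). We can therefore choose $\rho$ so that, for every $\delta\le3\rho$:
\begin{itemize}
\item the linearisation error of $M$ on $\N_\delta$ is at most $\eta\delta$;
\item $\E\osc_Bf\le C\eta\delta$ whenever $B\subset\N_\delta$ and $\diam B\le\eta\delta$.
\end{itemize}
Split the unit ball into $K=K(\eta)$ Borel sets of diameter at most $\eta$, and rescale them to split $\N_\delta$. Apply \eqref{eq:osc} to $f-f(\tau^0)$ on each piece $B$. On $\N_\delta$, the left side of \eqref{eq:lin} is then at most $C\eta\delta+Y_\delta$, where
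\[
Y_\delta:=\sum_B\Big(\big\|\nu_n^r\big(f(\tau_B)-f(\tau^0)\big)\big\|+|\nu_n^r\osc_Bf|\Big).
\]
Each of these $2K$ terms has second moment at most $\omega(\delta)/n$. So $\E Y_\delta^2\le4K^2\omega(\delta)/n$.

\emph{All scales.} Let $n^{-1/2}\le\rho$ and put $\delta_k:=2^kn^{-1/2}$ for $k\ge0$. Each $\tau\in\N_\rho$ lies in some $\N_{\delta_k}$ with $\delta_k\le2\|\tau-\tau^0\|+n^{-1/2}\le3\rho$. Since $Y_\delta\le\eta\delta+Y_\delta^2/(\eta\delta)$, the required inequality holds with
\[
T_n^r:=\sum_{k:\,\delta_k\le3\rho}\frac{Y_{\delta_k}^2}{\eta\delta_k}.
\]
By dominated convergence,
\[
\sqrt n\,\E T_n^r\le\frac{4K^2}{\eta}\sum_{k:\,\delta_k\le3\rho}2^{-k}\,\omega(2^kn^{-1/2})\to0 .
\]
For the observed moments, take $f(\beta)=m(y_i,z_i,\beta)$, whose mean is $M(\theta^0,\beta)$. The same proof applies, with the events $E_B$ empty.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:norm}}]
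Let $A:=I$ for LM and $A:=-\Lambda^{-1}$ for Wald. Then $D:=A\Delta=\partial_\theta G^l(\theta^0)$ has full column rank. Take any $\theta_n\pto\theta^0$, and put $h_n:=\theta_n-\theta^0$ and $t_n:=\|h_n\|+n^{-1/2}$. We claim that
\begin{equation}\label{eq:exp}
G_n^l(\theta_n,\theta_n)=A\bar\xi+Dh_n+o_p(t_n).
\end{equation}

Consider first the simulated roots in the Wald case. Put $b^r:=\hat\beta^r(\theta_n)-\beta^0$ and $e^r:=Z^r+\Delta h_n+\Lambda b^r$. Fix $\eta\le1/(2\|\Lambda^{-1}\|)$. By \eqref{eq:roots}, with probability tending to one, \eqref{eq:lin} applies at all $R$ roots and gives
\[
\|e^r\|\le\eta(t_n+\|b^r\|)+T_n^r .
\]
Substituting $b^r=\Lambda^{-1}(e^r-Z^r-\Delta h_n)$ and moving the term in $e^r$ to the left gives
\[
\|e^r\|/t_n\le C\eta\big(1+\sqrt n\|Z^r\|\big)+2\sqrt n\,T_n^r .
\]
The right side has expectation at most $C\eta+o(1)$, and so does its average over $r$. Since $\eta$ is arbitrary, Markov's inequality gives $R^{-1}\sum_re^r=o_p(t_n)$, that is,
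\begin{equation}\label{eq:bbar}
R^{-1}\textstyle\sum_rb^r=-\Lambda^{-1}(\bar Z+\Delta h_n)+o_p(t_n).
\end{equation}
For either criterion, the same calculation applies to the single observed sample, with $h_n=0$, because $\hat\beta\pto\beta^0$. It gives
\begin{equation}\label{eq:bhat}
\hat\beta-\beta^0=-\Lambda^{-1}Z^0+o_p(n^{-1/2}).
\end{equation}
For Wald, subtract \eqref{eq:bhat} from \eqref{eq:bbar} to obtain \eqref{eq:exp}. For LM, average \eqref{eq:lin} over $r$ at $\tau=(\theta_n,\hat\beta)$. Since $\hat\beta-\beta^0=O_p(n^{-1/2})$ and $\eta$ is arbitrary, this gives
\[
G_n^{\LM}(\theta_n,\theta_n)=\bar Z+\Delta h_n+\Lambda(\hat\beta-\beta^0)+o_p(t_n),
\]
and \eqref{eq:bhat} turns it into \eqref{eq:exp}.

Now let $\hat h:=\hat\theta^l-\theta^0$, and let $\tilde h:=-(D'\Omega_nD)^{-1}D'\Omega_nA\bar\xi$ be the minimiser of $\|A\bar\xi+Dh\|_{\Omega_n}$. Since $\tilde h=O_p(n^{-1/2})$, the point $\theta^0+\tilde h$ lies in $\Theta$ with probability tending to one. Minimality of $\hat\theta^l$ and \eqref{eq:exp} give
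\[
\|A\bar\xi+D\hat h\|_{\Omega_n}\le\|A\bar\xi+D\tilde h\|_{\Omega_n}+o_p\big(\|\hat h\|+n^{-1/2}\big).
\]
As $D$ has full column rank, $\hat h=O_p(n^{-1/2})$. Squaring and using Pythagoras' theorem,
\[
\|D(\hat h-\tilde h)\|_{\Omega_n}^2=\|A\bar\xi+D\hat h\|_{\Omega_n}^2-\|A\bar\xi+D\tilde h\|_{\Omega_n}^2=o_p(n^{-1}).
\]
So $\hat h=\tilde h+o_p(n^{-1/2})$.

Suppose instead that $\hat\theta=\theta^0+\hat h$ is consistent and satisfies the approximate first-order condition. Under Condition S, \eqref{eq:G} shows that the derivative of $G_n^l(\cdot,\hat\theta)$ at $\hat\theta$ is $D+o_p(1)$. By \eqref{eq:exp}, the condition reads $D'\Omega_nD(\hat h-\tilde h)=o_p(\|\hat h\|+n^{-1/2})$. Again $\hat h=\tilde h+o_p(n^{-1/2})$.

In both cases $\sqrt n\,\hat h=-L\sqrt n\,\bar\xi+o_p(1)$, with $L:=(D'\Omega D)^{-1}D'\Omega A$. Assumption 5(c) gives the normal limit, with $\Sigma^l=L\Xi L'$.

Finally, let $\Xi$ be invertible, and put $V:=(\Delta'\Xi^{-1}\Delta)^{-1}$ and $L_0:=V\Delta'\Xi^{-1}$. Since $L\Delta=I$, we have $L\Xi L'-V=(L-L_0)\Xi(L-L_0)'$, which is positive semi-definite. The stated weighting matrices satisfy $A'\Omega A=\Xi^{-1}$, and hence give $L=L_0$.
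\end{proof}

\end{document}
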